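# Auto Rate-Tuning by Batch Normalization Needs Four Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Li and Lyu (2019) proved that SGD on a batch-normalized network approaches stationarity at the rate $\tilde O(T^{-1/4})$ of tuned SGD, whatever constant learning rate is used for the scale-invariant weights. Tuned SGD and AdaGrad reach this rate under bounded noise variance alone, whereas that theorem assumes one smoothness bound for all mini-batches. We determine how far this assumption can be relaxed. A finite fourth moment preserves the exponent $1/4$, and no lower moment does. Under bounded variance, the worst-case rate with $m$ scale-invariant weight vectors is $T^{-1/(2m+4)}$ up to a logarithm, so the exponent depends on the size of the network. We find the exact exponent for every moment order $p\ge2$ and every schedule $t^{-\alpha}$ with $0\le\alpha\le1/2$. We also give a least-squares problem for one batch-normalized layer of width $m$ on which a constant learning rate needs $\exp(\Omega(m/\log m))$ steps, while the schedule $t^{-1/2}$ needs polynomially many.

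## 1 Introduction

Batch Normalization (BN) (Ioffe & Szegedy, 2015) standardizes the pre-activations $w^\top x$ of each neuron over a mini-batch, then applies a learned scale $\gamma$ and shift $\beta$. The loss therefore depends only on the direction of $w$. Gradient steps lengthen $w$, and a longer vector turns more slowly, so the network lowers its own learning rate.

Arora, Li & Lyu (2019) made this effect rigorous and called it auto rate-tuning. They give the scale-invariant weights the learning rate $\eta_w t^{-\alpha}$, for arbitrary $\eta_w>0$ and $\alpha\in[0,1/2]$, and tune only the rate of the other parameters. Their Theorem 4.2 shows that the gradient norm then falls as $\tilde O(T^{-1/4})$. This matches the rate of tuned SGD (Ghadimi & Lan, 2013).

**The assumptions behind the comparison.** The bound for tuned SGD needs a smooth expected loss and noise of bounded variance, and it is optimal under these conditions (Arjevani et al., 2023). The auto-tuning theorem needs a common smoothness constant for all mini-batch losses. This makes the stochastic gradients of the normalized weights uniformly bounded. For BN that is a real restriction: BN divides by a standard deviation computed on the batch, so a rare batch with little variation can produce a very large gradient.

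We therefore ask: *does auto rate-tuning still match tuned SGD when the noise satisfies only a moment bound, and if not, what is its rate?*

### 1.1 Our contributions

Suppose there are $m$ scale-invariant weight vectors, and their stochastic gradients have bounded $p$-th moments for some $p\ge2$. We show that the worst-case gradient norm of the best of $T$ iterates is $T^{-1/\kappa_m}$, up to a factor $\log T$. The exponent $\kappa_m$ is defined in (4), and its main cases are these.

| Noise and schedule | $\kappa_m$ |
|---|---|
| $p\ge4$, any $\alpha\in[0,1/2]$ | $4$ |
| $p=3$, constant rate | $6-2(2/3)^m$ |
| $p=2$, constant rate | $2m+4$ |
| $p=2$, $\alpha=1/2$ | $4$ |

1. **Lower bound (Theorem 3.1).** The exponent $1/4$ is lost whenever $\alpha<2/p-1/2$. This happens even on a single fixed smooth loss with $3m+1$ parameters, and even if the smoothness constant of a random mini-batch has a bounded $p$-th moment.
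2. **Matching upper bound (Theorem 4.1).** Untuned SGD attains the exponent $1/\kappa_m$ for all $p$, $\alpha$ and $m$.
3. **An example with BN itself (Theorem 5.1).** For one BN layer with squared loss and trainable $\gamma,\beta$, a constant learning rate keeps the gradient norm above $1/16$ for $\exp(\Omega(m/\log m))$ steps.

Under bounded variance, the only schedule in the family of Arora et al. that matches tuned SGD is thus $\alpha=1/2$, the usual hand-chosen decay.

### 1.2 Related works

**Scale-invariant training.** Our framework and the identities (2) are from Arora et al. (2019). Li et al. (2022) remark that one large gradient can inflate the weights and slow later training. They respond with weight decay and clipping, and their theorem for SGD with weight decay assumes bounded stochastic gradients. Ma & Ying (2021) describe how small neurons become large in a single step. We know of no earlier result giving a fourth-moment threshold for auto-tuning, or a convergence exponent that depends on the number of normalized weights.

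**Convergence of adaptive algorithms.** The norm recursion (2) is that of WNGrad (Wu et al., 2018), whose authors note its closeness to the rule now called AdaGrad-Norm (Ward et al., 2019). Under bounded variance, AdaGrad-Norm has rate $\tilde O(T^{-1/4})$ (Faw et al., 2022; Wang et al., 2023). So does coordinatewise AdaGrad, with polynomial dependence on the dimension (R. Jiang et al., 2025; Liu, 2026). Our results show that these guarantees do not carry over to BN.

**Lower bounds for particular algorithms.** Long, shallow slopes are a standard ingredient of such bounds; see Drori & Shamir (2020). Jin et al. (2027) and W. Jiang (2027) use rare large samples to inflate the denominators of Adam and AdaGrad-Norm under infinite variance. The latter also combines many scales in one fixed instance. Our construction shares these ingredients. Its new feature is that different weight vectors are slowed one after another, so that their delays compound.

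## 2 General framework

### 2.1 Framework

The parameters are $\theta=(w^{(1)},\dots,w^{(m)};g)$ with $m\ge1$. Each sample or mini-batch $z$ has a loss $F_z(\theta)$ that is unchanged when any *block* $w^{(i)}$ is multiplied by a positive number. The vector $g$ holds the scale-variant parameters. Let $\mathcal L=\mathbb E F_z$. Given i.i.d. samples $z_1,z_2,\dots$, SGD performs

$$w^{(i)}_{t+1}=w^{(i)}_t-\eta_w t^{-\alpha}\nabla_{w^{(i)}}F_{z_t}(\theta_t),\qquad g_{t+1}=g_t-\eta_g t^{-1/2}\nabla_gF_{z_t}(\theta_t),\tag{1}$$

where $\alpha\in[0,1/2]$. We take $\|w_1^{(i)}\|=1$. A common rescaling of the initial weights is equivalent to a change of $\eta_w$.

Write $v^{(i)}=w^{(i)}/\|w^{(i)}\|$ and $\tilde\theta=(v^{(1)},\dots,v^{(m)};g)$. Let $\mathcal U$ be the set of parameters whose blocks have unit norm. Following Arora et al., we measure stationarity on $\mathcal U$, and we put

$$\mathcal M_T=\min_{1\le t\le T}\|\nabla\mathcal L(\tilde\theta_t)\|.$$

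### 2.2 Assumptions on the loss

We assume that $F_z$ and $\mathcal L$ are $C^2$ wherever all blocks are nonzero, and that $\mathbb E\nabla F_z=\nabla\mathcal L$. Fix $p\ge2$.

**Assumption $(A_p)$.** We have $\mathcal L(\theta_1)-\inf\mathcal L\le\Delta$. At every point of $\mathcal U$ and for every $i$,

$$\|\nabla^2\mathcal L\|\le L,\qquad \mathbb E\|\nabla_{v^{(i)}}F_z\|^p\le\sigma^p,\qquad \mathbb E\|\nabla_gF_z-\nabla_g\mathcal L\|^2\le\sigma^2.$$

If a scale-invariant function has Hessian norm at most $L$ on the unit sphere, its gradient norm there is at most $\pi L$ (Arora et al., 2019, Lemma A.1). So centering the $p$-th moment would change only the constants, and $(A_2)$ is the usual bounded-variance assumption.

Let $L_z=\sup_{\mathcal U}\|\nabla^2F_z\|$. Arora et al. assume that $L_z$ is bounded uniformly in $z$, and their hypotheses imply $(A_p)$ for every $p$.

### 2.3 Key observation: the overshoot of weights

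Put $G^{(i)}_t=\|w_t^{(i)}\|^2$ and $\xi_t^{(i)}=\nabla_{v^{(i)}}F_{z_t}(\tilde\theta_t)$. The *effective learning rate* is $\lambda_t^{(i)}=\eta_wt^{-\alpha}/G_t^{(i)}$. Scale-invariance gives $\xi_t^{(i)}\perp v_t^{(i)}$ and, with $i$ omitted,

$$w_{t+1}=\|w_t\|(v_t-\lambda_t\xi_t),\qquad G_{t+1}=G_t\left(1+\|\lambda_t\xi_t\|^2\right)=G_t+\frac{\eta_w^2t^{-2\alpha}\|\xi_t\|^2}{G_t}.\tag{2}$$

For a block in $\mathbb R^2$ with polar angle $\vartheta$, we have $\|\nabla_vF_z\|=|\partial_\vartheta F_z|$, and (2) becomes

$$\vartheta_{t+1}=\vartheta_t+\arctan u_t,\qquad G_{t+1}=G_t(1+u_t^2),\qquad u_t=-\lambda_t\,\partial_\vartheta F_{z_t}.\tag{3}$$

Take $\eta_w=1$ and $\alpha=0$. Squaring the recursion for $G_t$ gives

$$G_{t+1}^2=G_t^2+2\|\xi_t\|^2+\|\xi_t\|^4/G_t^2 .$$

Without the last term, this is the accumulator of AdaGrad-Norm. Bounded variance allows a gradient of size $\sqrt n$ once in $n$ steps. Such a gradient raises the denominator of AdaGrad-Norm to order $\sqrt n$. If it meets a block whose norm is still of order one, it raises $G$ to order $n$. Roughly speaking, each block can overshoot like this only once, but a network has $m$ blocks.

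### 2.4 The exponent

Define

$$\rho=\max\left\{\frac2p-2\alpha,\ \frac12-\alpha\right\},\qquad \kappa_0=4,\qquad \kappa_{k+1}=\frac{2+\rho\kappa_k}{1-\alpha}.\tag{4}$$

If $\alpha\ge2/p-1/2$, then $\kappa_m=4$ for all $m$. Otherwise $\kappa_m$ increases strictly to $2/(1+\alpha-2/p)$, which is infinite when $(p,\alpha)=(2,0)$.

For $p=2$, the limiting rate as $m\to\infty$ is $T^{-\alpha/2}$. This is the classical guarantee for SGD with steps of order $t^{-\alpha}$ and no normalization.

## 3 A lower bound for untuned SGD

### 3.1 Settings and main theorem

**Theorem 3.1.** *Fix $m\ge1$, $p\ge2$, $\alpha\in[0,1/2]$, $\delta\in(0,1)$ and positive $\eta_w,\eta_g,L,\sigma,\Delta$.*

*(a) There is $c>0$ such that, for every sufficiently large $T$, some instance satisfying $(A_p)$ has*
$$\mathbb P\left(\mathcal M_T\ge cT^{-1/\kappa_m}\right)\ge1-\delta.$$

*(b) For every positive function $\omega(T)\to\infty$, there are a single instance satisfying $(A_p)$ and deterministic times $T_1<T_2<\cdots$ with*
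$$\mathbb P\left(\mathcal M_{T_j}\ge T_j^{-1/\kappa_m}/\omega(T_j)\ \text{ for all } j\right)\ge1-\delta.$$

*In both cases $w^{(i)}\in\mathbb R^2$, $g\in\mathbb R^{m+1}$, every $F_z$ is $C^\infty$, and $\mathbb E L_z^p\le L^p$.*

Arora et al. bound $\min_{t\le T}\mathbb E\|\nabla\mathcal L(\tilde\theta_t)\|^2$, which is at least $\mathbb E\mathcal M_T^2$. So when $\alpha<2/p-1/2$, their conclusion fails if the uniform bound on $L_z$ is weakened to a $p$-th moment bound. By (b), it fails even if the constant may depend arbitrarily on the instance.

### 3.2 Proof sketch

Take $p=2$ and $\alpha=0$, and fix a target accuracy $\varepsilon$. One scale-variant coordinate descends a slope $\varepsilon$ of length about $1/\varepsilon$. This keeps the gradient above $\varepsilon$ until time $t_0\asymp\varepsilon^{-4}$. Meanwhile the blocks are at rest, and their norms do not grow.

Block $k$ receives a gradient of order $\sqrt{t_{k-1}}$ with probability of order $1/t_{k-1}$ per step. This is likely to happen before time $t_{k-1}$. It moves the block onto a slope $\varepsilon$ and raises its squared norm to order $t_{k-1}$. The descent then lasts until $t_k\asymp t_{k-1}/\varepsilon^2$. Hence some parameter is on a slope at every time up to $t_m\asymp\varepsilon^{-2m-4}$.

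A circle is too short to hold a slope of length $1/\varepsilon$. We therefore pair each block with one scale-variant coordinate and wind the slope around the resulting cylinder. The full proof is in Appendix A.

## 4 A matching upper bound

### 4.1 Settings and main theorem

Only the learning rate of $g$ is restricted.

**Theorem 4.1.** *Assume $(A_p)$ and $\eta_g\le1/L$. For every $\eta_w>0$, $\alpha\in[0,1/2]$ and $T\ge2$,*
$$\mathbb E\,\mathcal M_T\le C\,m\,T^{-1/\kappa_m}\log T,$$
*where $C$ depends only on $p,L,\sigma,\Delta,\eta_w,\eta_g$.*

### 4.2 Proof sketch

Treat $g$ as block $0$, with $\lambda_t^{(0)}=\eta_gt^{-1/2}$. A descent argument bounds the expected sum of $\lambda_t^{(i)}\|\nabla_i\mathcal L\|^2$ over all steps and blocks by $O(m\log T)$. It then suffices to bound from below
$$R=\max_{t\le T}\ t\min_{0\le i\le m}\lambda_t^{(i)}.$$

Call block $i$ *slow* at time $t$ if $t\lambda_t^{(i)}\le R$. At every time some block is slow, and after time about $R^2$ it cannot be $g$.

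Take $p=2$ and $\alpha=0$ again, and ignore logarithms. A block that is slow at a time $r\gg R^2$ is already too long to overshoot again. Its squared norm at time $r$ is at most about $r$, so it is never slow after time $Rr$. The $m$ blocks can therefore cover the times up to $R^{m+2}$ and no further, which gives $R\gtrsim T^{1/(m+2)}$. The full proof is in Appendix B.

## 5 A batch-normalized layer

### 5.1 Settings and main theorem

A mini-batch consists of a data matrix $X$ with $B$ rows and targets $y_1,\dots,y_m\in\mathbb R^B$. Let $\mathrm{BN}(x)$ be $x\in\mathbb R^B$ standardized to mean $0$ and variance $1$, with no smoothing constant. Consider

$$F(\theta)=\frac1{2B}\sum_{k=1}^m\left\|\gamma_k\,\mathrm{BN}(Xw^{(k)})+\beta_k\mathbf 1-y_k\right\|^2,\qquad g=(\gamma,\beta).\tag{5}$$

**Theorem 5.1.** *Let $\eta_0\in(0,1]$ and $m\ge2$, and suppose $J=\lfloor\eta_0^2m/(64\log m)\rfloor\ge1$. There are an initialization and a distribution over mini-batches, with $B=2m+1$ and $2m$ features, for which the following hold.*

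*(a) For $\eta_g\le1$, the iterates stay in a set on which $(A_2)$ holds with absolute constants $L\ge1$, $\sigma$ and $\Delta$.*

*(b) If $\alpha=0$ and $\eta_g\le1$, then for every $\eta_w\ge\eta_0$,*
$$\mathbb P\left(\mathcal M_{2^J}\ge1/16\right)\ge3/4 .$$

*(c) If $\alpha=1/2$ and $\eta_g\le1/L$, then $\mathbb E\mathcal M_T\le CmT^{-1/4}\log T$ for $T\ge2$, where $C$ depends only on $\eta_w,\eta_g$.*

The mini-batches here are i.i.d., but the examples within a mini-batch are not independent. The general framework of Arora et al. allows this.

### 5.2 Proof sketch

Each neuron starts on a feature that predicts its target perfectly in most batches. With probability $\delta_k^2$, the feature of neuron $k$ instead has standard deviation of order $\delta_k$. BN then produces a gradient of order $1/\delta_k$, which adds only a constant to the variance. This turns the neuron away from its feature, and it needs on the order of $\delta_k^{-2}$ steps to come back. Logarithmically many neurons suffice to cover each dyadic interval of time. The full proof is in Appendix C.

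## 6 Conclusions and future works

Under a $p$-th moment bound, auto rate-tuning has the worst-case exponent of tuned SGD exactly when $\alpha\ge2/p-1/2$. Below this threshold, each additional normalized weight vector makes the exponent worse.

Our bounds differ by a factor $\log T$, and the upper bound concerns the best iterate. We have not determined the exact rate for the stronger criterion $\min_t\mathbb E\|\nabla\mathcal L(\tilde\theta_t)\|^2$. The hard instances also rely on neurons that receive almost no gradient for a long time and then receive a large one. It would be useful to know how often this occurs in practice, for example with rare features.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019. arXiv:1812.03981.
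- Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.
- M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, R. Ward. The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. COLT, 2022.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.
- R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. 2025. arXiv:2406.04592.
- W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? 2027. arXiv:2612.48379.
- R. Jin, H. Zhou, X. Bai, Z. Wang. The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. 2027. arXiv:2612.33258.
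- Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, S. Kumar. Robust training of neural networks using scale invariant architectures. ICML, 2022. arXiv:2202.00980.
- Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. ICML, 2026. arXiv:2605.18694.
- C. Ma, L. Ying. A Riemannian mean field formulation for two-layer neural networks with batch normalization. 2021. arXiv:2110.08725.
- B. Wang, H. Zhang, Z. Ma, W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. COLT, 2023.
- R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML, 2019.
- X. Wu, R. Ward, L. Bottou. WNGrad: Learn the learning rate in gradient descent. 2018. arXiv:1803.02865.

## A Proof of the lower bound

The instance is built in rounds $j=1,2,\dots$. Part (a) uses only the first round.

### A.1 The construction

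Fix three $C^\infty$ functions on $\mathbb R$:

- $\phi$ is $2\pi$-periodic, vanishes on $[-2,0]$, and has $\phi''>0$ on $(0,1]$.
- $\zeta$ has compact support in $(-\frac12,\frac12)$, with $\zeta'(0)=1$ and $0\le\zeta'<1$ on $(-\infty,0)$.
- $\chi$ has compact support in $(-3,3)$ and equals $1$ on $[-\frac52,\frac52]$.

Choose $\nu\in(0,\frac1{10})$ such that $\zeta'\ge\frac12$ on $[-\nu,\nu]$. Define
$$Z_b(\vartheta,g)=\chi(g-b)\sum_{n\in\mathbb Z}\zeta(\vartheta-b+2\pi n).$$
This function is $2\pi$-periodic in $\vartheta$. Near the strip $\{-2\le g-\vartheta\le\frac12\}\subset\mathbb R^2$ it equals $\zeta(\vartheta-b)$. Indeed, on the strip, the support of the term $n=0$ has $|g-b|<\frac52$, and the support of any other term has $|g-b|>2\pi-\frac52>3$.

Let $s\in(0,1)$, $s_j=2^{-j}s$ and $\varepsilon_0=s^2$. Take $s$ so small that

$$\varepsilon_0<s\phi'(\tfrac12),\qquad \Lambda:=s\|\phi''\|_\infty+\varepsilon_0\|\zeta''\|_\infty\le\min\{1,1/\eta_g\},\qquad \eta_g(s\|\phi'\|_\infty+\varepsilon_0)\le\tfrac14.\tag{6}$$

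Round $j$ has a slope $\varepsilon_j>0$, to be chosen later, subject to
$$\varepsilon_j\le\varepsilon_{j-1}/2,\qquad \ell_j:=s_j/\varepsilon_j\ge6.$$
Put $b_1=0$ and $b_{j+1}=b_j+\ell_j$. For $j\ge0$, define $d_j\in(0,\frac12)$ by $s\phi'(d_j)=\varepsilon_j$. Let $f$ be a smooth convex function with $f''\le8\varepsilon_0$ and
$$f'=-\varepsilon_0\ \text{ on }(-\infty,\tfrac12],\qquad f'=-\varepsilon_j\ \text{ on }[b_j+\tfrac34,\ b_{j+1}+\tfrac12].$$

A sample is an array $z=(z_{j,k})_{j\ge1,\,1\le k\le m}$ of independent nonnegative variables with $\mathbb Ez_{j,k}^p\le s_j^p$. Their laws are also chosen later. A nonzero value of $z_{j,k}$ is called a *kick* of round $j$. The loss is

$$F_z=f(g^{(0)})+\sum_{k=1}^m\Big[s\phi(g^{(k)}-\vartheta^{(k)})+f(g^{(k)})+\sum_{j\ge1}(\varepsilon_{j-1}-z_{j,k})\,Z_{b_j}(\vartheta^{(k)},g^{(k)})\Big],$$

where $\vartheta^{(k)}$ is the angle of $w^{(k)}$. By periodicity, $F_z$ is well defined and scale-invariant. We follow each angle as a real number, using (3).

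Call $(\vartheta^{(k)},g^{(k)})$ *unit* $k$. The units and $g^{(0)}$ evolve separately. Let $P_j=(b_j,\,b_j+d_{j-1})$. We start every unit at $P_1$ and start $g^{(0)}$ at $0$. Without a kick, both partial derivatives of a unit vanish at $P_1$.

**Lemma A.1.** *If $s$ is small enough in terms of $m,L,\sigma,\Delta$, then every such instance satisfies $(A_p)$ and $\mathbb EL_z^p\le L^p$.*

*Proof.* Let $\bar z=\sup_{j,k}z_{j,k}$. Then $\mathbb E\bar z^p\le m\sum_js_j^p\le ms^p$. The supports of the $Z_{b_j}$ are disjoint and locally finite. Hence $F_z$ is smooth, and its gradient and Hessian on $\mathcal U$ have norm at most $C_m(s+\bar z)$, where $C_m$ depends only on $m$. For small $s$, this gives all the moment and smoothness bounds.

The function $\mathcal L$ is obtained by replacing each $z_{j,k}$ with its mean, which is at most $s$. Moreover,
$$f(0)-\inf f\le\sum_{j\ge1}(\varepsilon_{j-1}+\varepsilon_j\ell_j)\le2\varepsilon_0+s,$$
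and the remaining terms of $\mathcal L$ are uniformly $O(ms)$. So the initial gap is $O(ms)$. ∎

### A.2 The motion of one unit

Omit the index $k$ and write $d=g-\vartheta$. Define
$$N=s\phi'(d)-\varepsilon_j\zeta'(\vartheta-b_{j+1}),\qquad H=-f'(g)-s\phi'(d),$$
$$K_j=\{(\vartheta,g):\ b_j+1\le\vartheta\le b_{j+1},\ \ -2\le d\le d_j,\ \ N\ge0\}.$$

**Lemma A.2.** *Suppose a unit lies in $K_j$ at time $r$, has $\lambda_r\le1$, and receives no kick of round $j+1$ from then on. Then for all $t\ge r$ it lies in $K_j$ and satisfies*
$$0\le\vartheta_{t+1}-\vartheta_t\le\lambda_t\varepsilon_j.$$
*Its norm stays bounded, and it converges to $P_{j+1}$.*

*Proof.* On $K_j$, kicks of other rounds have no effect. One step is therefore
$$\vartheta^+=\vartheta+\arctan(\lambda N),\qquad g^+=g+\eta H,$$
with $\lambda\le1$ and $\eta=\eta_gt^{-1/2}$. Since $g\le b_{j+1}+\frac12$, we have $\varepsilon_j\le-f'(g)\le\varepsilon_0$. Thus $0\le H\le\varepsilon_0$ and $0\le N\le s\phi'(d)\le\varepsilon_j$. This gives the bound on the increment. We now check that the step stays in $K_j$.

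1. We have $N\le\varepsilon_j\big(\zeta'(0)-\zeta'(\vartheta-b_{j+1})\big)\le\Lambda(b_{j+1}-\vartheta)$. Hence $\vartheta^+\le b_{j+1}$.
2. We have $N\le s\phi'(d)\le\Lambda\max\{d,0\}$. Hence $d^+\ge\min\{d,0\}\ge-2$.
3. If $g<b_j+\frac34$, then $d<-\frac14$ and $\eta H\le\frac14$. Otherwise $H=s\phi'(d_j)-s\phi'(d)\le\Lambda(d_j-d)$. In both cases $d^+\le d+\eta H\le d_j$.
4. Moving $g$ to $g^+$ does not decrease $N$, because $\phi'$ is nondecreasing on $[-2,d_j]$. Then moving $\vartheta$ by at most $N$ changes $N$ by at most $\Lambda N\le N$. Hence $N^+\ge0$.

Both coordinates are nondecreasing and bounded, so they converge. Since $u_t=\lambda_tN_t\in[0,1]$,
$$\log(G_{t+1}/G_t)\le u_t^2\le2\arctan u_t=2(\vartheta_{t+1}-\vartheta_t).$$
So $G_t$ is bounded, and both step-size sequences have infinite sum. The limit must then satisfy $H=N=0$. The equation $H=0$ forces $d=d_j$. The equation $N=0$ then forces $\zeta'(\vartheta-b_{j+1})=1$, so $\vartheta=b_{j+1}$. ∎

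Say that a unit is *parked at $b_j$* if $|\vartheta-b_j|\le\nu$ and $0\le d\le\frac12$. These states form a neighborhood of $P_j$.

**Lemma A.3.** *Suppose a unit parked at $b_j$ receives, at time $t$, a kick of round $j$ and size $a\ge2\varepsilon_0$. If $\lambda_ta/4\ge15$, then at time $t+1$ it lies in $K_j$, with*
$$\vartheta_{t+1}\le b_j+2,\qquad G_{t+1}\ge(\lambda_ta/4)^2.$$

*Proof.* We have
$$-\partial_\vartheta F_z=s\phi'(d)+(a-\varepsilon_{j-1})\zeta'(\vartheta-b_j)\ge a/4.$$
So $u_t\ge\lambda_ta/4\ge15$, and (3) with $G_t\ge1$ gives the bound on $G_{t+1}$. The angle increases by an amount in $[\frac32,\frac\pi2)$, while $g$ moves by at most $\frac14$ by (6). Hence the new state has $\vartheta\in[b_j+1,b_j+2]$ and $d\in[-2,0]$. At such a state $N=0$. ∎

### A.3 Proof of Theorem 3.1

We use two lower bounds on the gradient. First, if $g^{(0)}\le b_{j+1}$, then $\|\nabla\mathcal L(\tilde\theta)\|\ge\varepsilon_j$. Second, suppose some unit lies in $K_j$ with $\vartheta\le b_{j+1}-1$. All the functions $Z_{b_i}$ vanish near that state, so $(\partial_\vartheta+\partial_g)\mathcal L=f'(g)\le-\varepsilon_j$. In either case,

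$$\|\nabla\mathcal L(\tilde\theta)\|\ge\varepsilon_j/\sqrt2.\tag{7}$$

**The coordinate $g^{(0)}$.** Its steps are at most $\frac14$. Once it passes $b_j+\frac34$, they are at most $\eta_g\varepsilon_jt^{-1/2}$. Hence $g_t^{(0)}\le b_j+1+2\eta_g\varepsilon_j\sqrt t$. This is at most $b_j+1+\ell_j/2\le b_{j+1}$ whenever

$$t\le t_0:=\left(\frac{s_j}{4\eta_g\varepsilon_j^2}\right)^2.\tag{8}$$

So (7) holds for all $t\le t_0$.

If $\alpha\ge2/p-1/2$, then $\kappa_m=4$ and we set every $z_{j,k}$ to zero. For (a), choose $\varepsilon_1$ so that $t_0=T$. For (b), choose $\varepsilon_j$ so that $t_0=T_j$, where the $T_j$ grow sufficiently fast. From now on assume $\alpha<2/p-1/2$, so that $\rho=2/p-2\alpha>0$.

**The induction.** Let *run $j$* be SGD with all kicks of rounds later than $j$ replaced by zero. We construct decreasing events $E_j$, each depending only on the kicks of rounds at most $j$, with
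$$\mathbb P(E_j)\ge1-\delta+2^{-j}\delta.$$
On $E_j$, in run $j$, every unit will stay in the strip with $\vartheta\le b_{j+1}$, have bounded norm, and converge to $P_{j+1}$. Such trajectories do not depend on the parameters of later rounds. For $j=0$ the units stay at $P_1$, and $E_0$ is the sure event.

Suppose $E_{j-1}$ has been constructed. Put $\delta_j=2^{-j}\delta/3$, and let $T_0=1$. By convergence and boundedness, there is a deterministic $M\ge T_{j-1}$ with the following property. On $E_{j-1}$, outside an event of probability $\delta_j$, every unit in run $j-1$ is parked at $b_j$ and has $G_t\le M$ for all $t\ge M$.

Set
$$h=2\log(m/\delta_j),\qquad c_1=\frac{\eta_ws_jh^{-1/p}}{4M}.$$
Neither number depends on $\varepsilon_j$. Starting from $t_0$ in (8), define $t_1,\dots,t_m$ by

$$t_k^{1-\alpha}=\frac{s_jc_1^2}{4\eta_w}\,\varepsilon_j^{-2}\,t_{k-1}^\rho.\tag{9}$$

By (4), $t_k$ equals $\varepsilon_j^{-\kappa_k}$ times a positive constant independent of $\varepsilon_j$. In what follows we take $\varepsilon_j$ sufficiently small.

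Let $z_{j,k}$ equal $a_k=s_j(t_{k-1}/h)^{1/p}$ with probability $h/t_{k-1}$, and zero otherwise. Then $\mathbb Ez_{j,k}^p=s_j^p$. Let $\tau_k$ be the first step at which $z_{j,k}\ne0$. We have
$$\mathbb P(\tau_k>t_{k-1})\le e^{-h/2}=\frac{\delta_j}m,\qquad \mathbb P(\tau_k\le M)\le\frac{Mh}{t_{k-1}}\le\frac{\delta_j}m.$$
Obtain $E_j$ from $E_{j-1}$ by removing these $2m$ events and the exceptional event above. The total probability removed is at most $3\delta_j=2^{-j}\delta$, as required.

On $E_j$, unit $k$ follows run $j-1$ until time $\tau_k$, so it is parked when it is kicked. Also,
$$\frac{\lambda_{\tau_k}a_k}4\ge\frac{\eta_wt_{k-1}^{-\alpha}a_k}{4M}=c_1t_{k-1}^{\rho/2}.$$
Both this bound and $a_k$ tend to infinity as $\varepsilon_j\to0$. So Lemma A.3 applies. It gives $G_{\tau_k+1}\ge c_1^2t_{k-1}^\rho$, and hence $\lambda_{\tau_k+1}\le1$. Lemma A.2 now gives the properties required of $E_j$.

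Lemma A.2 also bounds the distance traveled. Using $\sum_{n\le t}n^{-\alpha}\le2t^{1-\alpha}$ and (9), for $\tau_k<t\le t_k$ we get
$$\vartheta_t^{(k)}\le b_j+2+\frac{2\eta_w\varepsilon_jt_k^{1-\alpha}}{c_1^2t_{k-1}^\rho}=b_j+2+\frac{\ell_j}2\le b_{j+1}-1.$$
So (7) holds on $(t_{k-1},t_k]$. These intervals, together with $[1,t_0]$, cover $[1,t_m]$.

Given any sufficiently large integer $T_j$, we can choose $\varepsilon_j$ so that $t_m=T_j$. On $E_j$, run $j$ then satisfies

$$\mathcal M_{T_j}\ge c'_j\,T_j^{-1/\kappa_m},\tag{10}$$

where $c_j'>0$ does not depend on $T_j$.

**Conclusion.** For (a), take $T_1=T$. Choose the later slopes in any admissible way and set all later kicks to zero. Run 1 is then the actual run, and (10) is the claim.

For (b), choose each $T_j>T_{j-1}$ so large that $1/\omega(T_j)\le c_j'$. The event $\bigcap_jE_j$ has probability at least $1-\delta$. On it, no kick of a round later than $j$ occurs by time $T_j$. The actual run therefore agrees with run $j$ up to time $T_j$, and (10) holds for every $j$. ∎

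## B Proof of the upper bound

Let $\mathbb E_t$ be expectation given $z_1,\dots,z_{t-1}$. Index $0$ refers to $g$, with $\lambda_t^{(0)}=\eta_gt^{-1/2}$ and $\xi_t^{(0)}=\nabla_gF_{z_t}(\tilde\theta_t)$. Write $\mu_t^{(i)}=\mathbb E_t\xi_t^{(i)}$ for the blocks of $\nabla\mathcal L(\tilde\theta_t)$. Define

$$D=\sum_{t\le T}\sum_{i=0}^m\lambda_t^{(i)}\|\mu_t^{(i)}\|^2,\qquad A=1+\sum_{t\le T}\sum_{i=1}^m\frac{\|\xi_t^{(i)}\|^2+\|\xi_t^{(i)}\|^p}{t},\qquad R=\max_{t\le T}\ t\min_{0\le i\le m}\lambda_t^{(i)}.$$

In this appendix, $O(\cdot)$ hides only the quantities on which $C$ may depend in Theorem 4.1.

**Lemma B.1.** $\mathbb ED=O(m\log T)$.

We charge the error terms to $\log G$, as Arora et al. do. Large steps must first be truncated. The resulting bias is bounded as in analyses of AdaGrad-Norm (see, e.g., W. Jiang, 2027).

*Proof.* Changing one scale-invariant block changes $\mathcal L$ by at most $\pi^2L/2\le5L$. To see this, follow a unit-speed great circle from a minimizer over that block. The first derivative starts at zero. The second derivative is at most $L$, because the acceleration is radial and so orthogonal to the gradient. (Blocks of dimension one never move and can be ignored.)

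Fix $t$ and put $u^{(i)}=\lambda_t^{(i)}\xi_t^{(i)}$. By (2), $\mathcal L(\theta_{t+1})=\mathcal L(\tilde\theta_t-u)$. For $i\ge1$, let
$$I_i=\mathbf 1\{\|u^{(i)}\|>1\},\qquad \bar u^{(i)}=(1-I_i)u^{(i)},$$
and let $\bar u^{(0)}=u^{(0)}$.

By orthogonality, every scale-invariant block has norm at least one on the segment from $\tilde\theta_t$ to $\tilde\theta_t-\bar u$. At a point of this segment, the Hessian is the Hessian at the normalized point multiplied on both sides by a diagonal matrix with entries in $(0,1]$. Its norm is therefore at most $L$, and

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)+\sum_{i=0}^m\Big(-\langle\mu_t^{(i)},\bar u^{(i)}\rangle+\frac L2\|\bar u^{(i)}\|^2\Big)+5L\sum_{i=1}^mI_i.\tag{11}$$

Since $\eta_g\le1/L$, the term $i=0$ has conditional expectation at most
$$-\tfrac12\lambda_t^{(0)}\|\mu_t^{(0)}\|^2+\frac{L\eta_g^2\sigma^2}{2t}.$$

For $i\ge1$, Cauchy–Schwarz gives $\|\mathbb E_t[\xi_t^{(i)}I_i]\|^2\le\sigma^2\,\mathbb E_tI_i$. Since $\lambda_t^{(i)}\le\eta_w$,
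$$-\mathbb E_t\langle\mu_t^{(i)},\bar u^{(i)}\rangle=-\lambda_t^{(i)}\|\mu_t^{(i)}\|^2+\lambda_t^{(i)}\big\langle\mu_t^{(i)},\mathbb E_t[\xi_t^{(i)}I_i]\big\rangle\le-\tfrac12\lambda_t^{(i)}\|\mu_t^{(i)}\|^2+\tfrac12\eta_w\sigma^2\,\mathbb E_tI_i.$$
Furthermore,
$$I_i+\|\bar u^{(i)}\|^2=\min\{1,\|u^{(i)}\|^2\}\le\log_2\big(1+\|u^{(i)}\|^2\big)=\log_2\big(G_{t+1}^{(i)}/G_t^{(i)}\big).$$

Taking expectations in (11) and summing over $t$,
$$\tfrac12\mathbb ED\le\Delta+\tfrac12L\eta_g^2\sigma^2(1+\log T)+\big(5L+\tfrac12\eta_w\sigma^2\big)\sum_{i=1}^m\mathbb E\log_2G_{T+1}^{(i)}.$$
By (2), $\mathbb EG_{T+1}^{(i)}\le1+\eta_w^2\sigma^2T$. Jensen's inequality completes the proof. ∎

The next two lemmas hold on every sample path. When one block $i\ge1$ is considered, we omit its index and write $x_n=\eta_w^2n^{-2\alpha}\|\xi_n\|^2$, so that $G_{n+1}=G_n+x_n/G_n$. For $t\le T$,

$$\sum_{n\le t}x_n\le\eta_w^2At^{1-2\alpha},\qquad \max_{n\le t}x_n\le\eta_w^2At^\rho.\tag{12}$$

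The first bound uses $n^{-2\alpha}\le t^{1-2\alpha}/n$. The second uses $\|\xi_n\|^2\le(An)^{2/p}\le An^{2/p}$ and $\rho\ge\max\{0,\,2/p-2\alpha\}$.

**Lemma B.2.** *For $r\le T$ we have $G_r\le C_1Ar^\rho$, where $C_1=2+2\eta_w+\eta_w^2$.*

*Proof.* Let $Q=\max\{1,\ \eta_w\sqrt A\,r^{1/2-\alpha}\}$. Then $Q\le(1+\eta_w)Ar^\rho$. Let $n\le r$ be the last time with $G_n\le Q$; it exists because $G_1=1$. If $n=r$, we are done. Otherwise (12) gives
$$G_r\le Q+x_n+\frac1Q\sum_{n<n'<r}x_{n'}\le2Q+\eta_w^2Ar^\rho\le C_1Ar^\rho.\qquad∎$$

**Lemma B.3.** *Let $C_0=\max\{2,\ 2/\eta_g,\ 4C_1/\eta_w\}$. Then $T<(C_0AR)^{\kappa_m/2}$.*

*Proof.* Put $Y=(C_0AR)^{1/2}$. Since $R\ge\min\{\eta_w,\eta_g\}$, we have $Y\ge1$.

Recall that block $i$ is slow at time $t$ if $t\lambda_t^{(i)}\le R$. For $i\ge1$ this means $G_t^{(i)}\ge\eta_wt^{1-\alpha}/R$. By the definition of $R$, some block is slow at each $t\le T$. If $t\ge Y^4/2$, it is not block $0$, because $\eta_g\sqrt t\ge\eta_gY^2/\sqrt2>R$.

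Suppose a block $i\ge1$ is slow at times $r$ and $t$, where $Y^4/2\le r\le t\le T$. By (12) and slowness at $r$,
$$G_t-G_r\le\frac{\eta_w^2At^{1-2\alpha}}{G_r}\le\frac{\eta_wt^{1-\alpha}}R\cdot\frac{AR^2}{t^\alpha r^{1-\alpha}}\le\frac{\eta_wt^{1-\alpha}}{2R}.$$
The last step uses $t^\alpha r^{1-\alpha}\ge r\ge Y^4/2\ge2AR^2$. Slowness at $t$ and Lemma B.2 now give
$$\frac{\eta_wt^{1-\alpha}}{2R}\le G_r\le C_1Ar^\rho.$$
Consequently,

$$(t+1)^{1-\alpha}\le2t^{1-\alpha}\le Y^2r^\rho.\tag{13}$$

Suppose, for a contradiction, that $T\ge Y^{\kappa_m}$. The times $r_k=\lfloor Y^{\kappa_k}\rfloor$, for $0\le k\le m$, are nondecreasing and lie in $[Y^4/2,\,T]$. For each $k$, choose a block in $\{1,\dots,m\}$ that is slow at $r_k$. Two indices $j<k$ receive the same block. By (13) and (4),
$$r_k+1\le\big(Y^{2+\rho\kappa_j}\big)^{1/(1-\alpha)}=Y^{\kappa_{j+1}}\le Y^{\kappa_k}.$$
This contradicts the definition of $r_k$. ∎

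**Proof of Theorem 4.1.** The sequence $\min_i\lambda_t^{(i)}$ is nonincreasing, so its sum over $t\le T$ is at least $R$. Hence $D\ge R\,\mathcal M_T^2$. By Lemma B.3,
$$\mathcal M_T\le\sqrt{C_0AD}\ T^{-1/\kappa_m}.$$
Assumption $(A_p)$ gives $\mathbb EA=O(m\log T)$. The theorem follows from Cauchy–Schwarz and Lemma B.1. ∎

## C Proof for the batch-normalized layer

**The data.** Equip $\mathbb R^B$, where $B=2m+1$, with the inner product $\langle x,y\rangle_B=x^\top y/B$. Let $a_1,b_1,\dots,a_m,b_m$ be an orthonormal basis of the mean-zero vectors. In every batch, $y_k=a_k$ and column $2k$ of $X$ is $a_k+b_k$. Independently for each $k$, column $2k-1$ is

- $a_k$ with probability $1-\delta_k^2$, in which case the batch is *regular* for $k$;
- $\delta_k(a_k-b_k)$ with probability $\delta_k^2$, in which case it is *flat* for $k$.

Let $c_0=\eta_0^2/16$. For $0\le j<J$, form a group of $n_j=\lceil3\log(j+2)/c_0\rceil$ neurons, each with $\delta_k^2=c_02^{-j}$. This uses at most $4J\log m/c_0\le m$ neurons. The others have $\delta_k=0$, so every batch is regular for them. Note that $\delta_k\le\eta_0/4$ and

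$$\sum_k\delta_k^2\le\sum_{j\ge0}2^{-j}\big(3\log(j+2)+1\big)=O(1).\tag{14}$$

Initialize $w^{(k)}=e_{2k-1}$, $\gamma_k=1$ and $\beta_k=0$.

**Reduction to planes.** The loss (5) equals
$$\sum_k\Big[\tfrac12(\gamma_k^2+\beta_k^2+1)-\gamma_kS_k\Big],\qquad S_k=\frac{\langle Xw^{(k)},a_k\rangle_B}{\|Xw^{(k)}\|_B}\in[-1,1].$$
Columns from different pairs are orthogonal. So if $w^{(k)}$ lies in the plane spanned by $e_{2k-1}$ and $e_{2k}$, its gradient does too. Also, $\beta_k$ remains zero, and

$$\gamma_{k,t+1}=(1-\eta_gt^{-1/2})\,\gamma_{k,t}+\eta_gt^{-1/2}S_k.\tag{15}$$

For $\eta_g\le1$, the iterates therefore stay in the set $\mathcal K$ on which each $w^{(k)}$ lies in its own plane, $|\gamma_k|\le1$ and $\beta_k=0$. On $\mathcal K$, the full gradient equals the gradient of the restricted loss.

Let $\vartheta$ be the angle of $w^{(k)}$ from $e_{2k-1}$, and write $\delta=\delta_k$. In regular and flat batches, respectively, $S_k$ equals
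$$S_{\rm r}=\frac{\cos\vartheta+\sin\vartheta}{\sqrt{1+\sin2\vartheta+\sin^2\vartheta}},\qquad S_{\rm f}=\frac{\delta\cos\vartheta+\sin\vartheta}{\sqrt{2(\delta^2\cos^2\vartheta+\sin^2\vartheta)}}.$$
Their derivatives are
$$S_{\rm r}'=\frac{-\sin\vartheta}{(1+\sin2\vartheta+\sin^2\vartheta)^{3/2}},\qquad S_{\rm f}'=\frac{\delta(\delta\cos\vartheta-\sin\vartheta)}{\sqrt2\,(\delta^2\cos^2\vartheta+\sin^2\vartheta)^{3/2}}.$$
These formulas give three facts:

1. $S_{\rm r}(0)=1$, $S_{\rm r}'(0)=0$ and $S_{\rm f}'(0)=1/(\sqrt2\,\delta)$.
2. On $[0,\pi/2]$, both $S_{\rm r}$ and $S_{\rm f}$ lie in $[1/\sqrt2,1]$.
3. On $[\pi/4,\pi/2]$, we have $-1\le S_{\rm r}'\le-1/8$ and $-1\le S_{\rm f}'\le0$.

**Proof of (a).** On $\mathcal K$, the loss is a sum of terms in separate variables. In planar coordinates $(w_1,w_2)$, the function $S_{\rm f}$ is a fixed smooth scale-invariant function of $(\delta w_1,w_2)$. This vector has norm at least $\delta$ when $\|w\|=1$. So the gradient of $S_{\rm f}$ is $O(1/\delta)$ and its Hessian is $O(1/\delta^2)$, while those of $S_{\rm r}$ are $O(1)$.

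Flat batches have probability $\delta^2$. Hence the Hessian of $\mathcal L$ and the second moment of each block's gradient are $O(1)$. The variance of the gradient in $g$ is at most $4\sum_k\delta_k^2$. The loss is nonnegative, and its expectation is initially at most $\sum_k\delta_k^2$. Both quantities are $O(1)$ by (14).

**Proof of (b).** Let $\tau$ be the first step at which the batch is flat for a given neuron. By fact 1, the neuron does not move before that step. At step $\tau$, (3) has $u=\eta_w/(\sqrt2\,\delta)>\sqrt3$. Therefore
$$\vartheta_{\tau+1}\in[\pi/3,\pi/2),\qquad \lambda_t\le\eta_w/u^2=2\delta^2/\eta_w\quad\text{for all }t>\tau.$$

While $\vartheta$ stays in $[0,\pi/2]$, fact 2 and (15) keep $\gamma$ in $[1/\sqrt2,1]$. By fact 3, while $\vartheta\in[\pi/4,\pi/2]$ the angle does not increase, and it falls by at most $2\delta^2/\eta_w$ per step. Since $\pi/24>1/8$, it stays in that interval for
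$$\tau<t\le\tau+\frac{\eta_w}{8\delta^2}.$$
Throughout this period, fact 3 gives
$$\|\nabla\mathcal L(\tilde\theta_t)\|\ge|\partial_\vartheta\mathcal L|\ge\frac{1-\delta^2}{8\sqrt2}>\frac1{16}.$$

In group $j$ we have $\eta_w/(8\delta^2)\ge2^{j+1}$. So if some neuron of the group has $\tau\le2^j$, the bound holds for all $t\in(2^j,2^{j+1}]$. The probability that no neuron of the group does is at most $e^{-c_0n_j}\le(j+2)^{-3}$. These probabilities sum to less than $1/4$. Thus, with probability at least $3/4$, the bound holds for all $2\le t\le2^J$.

At $t=1$, fact 1 shows that each neuron of group $0$ has $|\partial_\vartheta\mathcal L|=\sqrt{c_0/2}$. The squared gradient norm is then at least $n_0c_0/2>1$.

**Proof of (c).** Apply Appendix B to the restricted loss. That proof evaluates the loss only on segments whose $g$-components join successive iterates, and at points obtained by changing a block within its plane. All these points lie in $\mathcal K$. By (a), the conclusion of Theorem 4.1 holds with $p=2$ and $\alpha=1/2$, for which $\kappa_m=4$. ∎
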